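# Optimal rates for learning the kernel of a Poisson/gamma random field

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In a Poisson/gamma random field model, points fall with an intensity obtained by smoothing a gamma random field with a kernel. We determine how well the kernel can be estimated in $L^2$ from one stationary pattern, seen on a cube of volume $V$ in $\mathbb R^d$, when the kernel has Sobolev smoothness $\gamma$ and exponentially bounded tails. For isotropic kernels, with $d\ge2$ and $\gamma>d/2$, the minimax error has exact order $(V\log V)^{-\gamma/(6\gamma+d+1)}$. For kernels assumed only to be symmetric about the origin it has exact order $(\log V)^{-\gamma}$, in every dimension. The lower bounds hold for kernels arbitrarily close to the Gaussian, even if the gamma parameters are known and the points are labelled by cluster. The difficulty lies in the signs of the kernel's Fourier transform.

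*Some key words:* Bispectrum; Cox process; Dispersal kernel; Gamma process; Isotropy; Minimax lower bound.

## 1. INTRODUCTION

A clustered point pattern invites the question of how influence falls off with distance from the unseen sources of the clusters. In the hierarchical model of Wolpert & Ickstadt (1998) the answer is a kernel, which smooths a latent gamma random field into the intensity of a Poisson process. Their framework treats the kernel as uncertain and allows any prior for it, but their continuous forest example takes it to be Gaussian and estimates only its width. We ask how far inference about the kernel can be taken when its shape is also unknown.

Cluster kernels are usually fitted within a parametric family, often through second-order summaries (Diggle, 1983; Møller, 2003). Nonparametric theory exists for neighbouring problems. Mastrilli (2025) gives minimax rates for the structure factor, which here involves only the square of the kernel's Fourier transform. Hoffmann & Trabs (2023) find polynomial rates for a dispersal density on the line when the parent points are observed. In deconvolution with replicates the grouping is known, and one commonly assumes that the transform does not vanish (Li & Vuong, 1998; Delaigle, Hall & Meister, 2008). Gassiat, Le Corff & Lehéricy (2022) dispense with that assumption on the noise and obtain logarithmic rates for the signal density. We know of no minimax rate for the kernel of a cluster process with unobserved centres.

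The closest ideas come from recovering a signal from randomly shifted copies. Third moments then lead to sample sizes that grow as the sixth power of the noise level (Perry et al., 2019; Dou, Fan & Zhou, 2024), and can be used without locating the copies (Bendory et al., 2019). Gaps in the spectrum defeat moments of low order (Jaming & Kolountzakis, 2003; Bandeira, Niles-Weed & Rigollet, 2020). We borrow both ideas.

In this paper we find the exact order of the minimax error. Pairs of points reveal the modulus of the kernel's transform. The largest clusters of a gamma field have about $\log V$ points, and they carry its sign across a frequency gap of order $\log V$, but no further. Without isotropy nothing more can be learned in the worst case, and the rate is logarithmic. With isotropy in two or more dimensions, three frequencies of similar length can sum to zero. Triples of points then reveal the remaining signs, and the rate becomes polynomial.

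Section 2 states the two rates, §3 constructs the hard kernels and §4 gives estimators that match the lower bounds. Examples follow in §5 and a discussion in §6. Proofs are collected in the Appendix.

## 2. THE MODEL AND THE TWO RATES

Let $\Gamma$ be a gamma random field on $\mathbb R^d$ with shape measure $\alpha\,ds$ and scale $b$, and let $k$ be a probability density. Given $\Gamma$, let $N$ be Poisson with intensity $\int k(x-s)\Gamma(ds)$. We observe $N$ on a cube $W$ of volume $V$. For bounded, compactly supported complex $f$ with $b\|f\|_\infty<1$,

$$G(f)\equiv E\prod_{x\in N}\{1+f(x)\}=\exp\Big\{-\alpha\int\log(1-b\,k*f)\,ds\Big\},\tag{2·1}$$

where we have used the symmetry of $k$ assumed below.

Expanding the logarithm gives the familiar cluster representation (Møller, 2003). Clusters of size $m\ge1$ have Poisson centres $s$ with intensity

$$q_m=\alpha p^m/m,\qquad p=b/(1+b),$$

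and their points are independent with density $k(\cdot-s)$.

Write $\hat k(\xi)=\int e^{i\xi\cdot x}k(x)\,dx$. Let $\mathcal S$ be the class of probability densities with

$$k(x)=k(-x),\qquad k(x)\le Le^{-|x|},\qquad \int(1+|\xi|^2)^\gamma|\hat k(\xi)|^2d\xi\le L^2.$$

Symmetry makes $\hat k$ real, and removes the ambiguity between $k$ and its translates. Let $\mathcal I\subset\mathcal S$ consist of the isotropic kernels. We take $L$ large enough that the standard normal density $\phi$ satisfies both bounds with some smaller constant. The minimax error over a class $\mathcal K$ is

$$r_V(\mathcal K)=\inf_{\tilde k}\sup_{k\in\mathcal K}\big(E\|\tilde k-k\|_2^2\big)^{1/2}.$$

Throughout, $V$ is large, and $c$ and $C$ denote positive constants that do not depend on $V$ or $k$.

**THEOREM 1.** *If $d\ge2$ and $\gamma>d/2$, then*

$$r_V(\mathcal I)\asymp(V\log V)^{-\gamma/(6\gamma+d+1)}.$$

**THEOREM 2.** *If $d\ge1$ and $\gamma>0$, then $r_V(\mathcal S)\asymp(\log V)^{-\gamma}$.*

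*Remark 1.* The lower bounds treat $\alpha$ and $b$ as known. They apply in particular to the posterior mean under any prior for the kernel. The estimators of §4 need only positive upper and lower bounds for $\alpha$ and $b$.

One geometric fact serves both halves of Theorem 1. For $d\ge2$, polar coordinates and the cosine rule show that the map $(\xi_1,\xi_2)\mapsto(|\xi_1|,|\xi_2|,|\xi_1+\xi_2|)$ sends Lebesgue measure to the measure with density

$$J(r_1,r_2,r_3)=c_d\,r_1r_2r_3\,\Delta^{d-3},\tag{2·2}$$

where $\Delta$ is the area of the triangle with sides $r_1,r_2,r_3$. Hence $J\asymp a^{2d-3}$ when $r_1,r_2\in[a,5a/4]$ and $r_3\in[a/2,7a/4]$.

## 3. LOWER BOUNDS

### 3·1. *Revealing the clusters*

For a symmetric function $u$ with $\|u\|_\infty\le1/2$, put

$$k_u=\phi(1+u)/c_u,\qquad c_u=\int\phi(1+u).$$

Let $y_1,\dots,y_m$ be the residuals of $m$ independent standard normal vectors about their mean. Let $Z\sim\mathrm N(0,I/m)$ be independent of them, and define

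$$R^u_m(y)=E_Z\prod_{i\le m}\{1+u(y_i+Z)\}.\tag{3·1}$$

**LEMMA 1.** *The Hellinger affinity between the laws of the data under $k_u$ and $k_{u'}$ is at least $\exp(-\tfrac12\alpha V\sum_mp^mH_m)$, where*

$$H_m=E_y\big\{(c_u^{-m}R^u_m)^{1/2}-(c_{u'}^{-m}R^{u'}_m)^{1/2}\big\}^2\le2.$$

*This remains true if all clusters that meet $W$ are revealed in full.*

Put $m_0=\lceil\log V/\log(1/p)\rceil$. Terms with $m>m_0$ contribute $O(1)$ to the exponent. The affinity is therefore bounded away from zero whenever

$$\sum_{m\le m_0}p^mH_m\le C/V.\tag{3·2}$$

### 3·2. *The hard kernels*

For Theorem 1 we hide one sign in each of many concentric frequency shells. Set

$$\omega=(V\log V)^{1/(6\gamma+d+1)},\qquad \lambda=C_1\log V,\qquad M=\lfloor\omega/(4\lambda)\rfloor,$$

$$\delta=c_1\omega^{-\gamma},\qquad \varepsilon=\delta(\omega^{d-1}/M)^{1/2}.$$

Let $\sigma_j$ be the uniform distribution on the sphere of radius $r_j=\omega+j\lambda$. For $\tau\in\{-1,1\}^M$ define

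$$u_\tau(x)=\varepsilon\sum_{j\le M}\tau_j\int e^{i\eta\cdot x}\sigma_j(d\eta),\qquad k_\tau=k_{u_\tau}.\tag{3·3}$$

**LEMMA 2.** *Let $d\ge2$ and $\gamma>d/2$. For suitable constants $C_1$ and $c_1$:*

(i) *every $k_\tau$ is in $\mathcal I$, and $k_\tau/\phi\to1$ uniformly;*

(ii) *$\tau_j\hat k_\tau\ge c\,\varepsilon\omega^{1-d}$ on the shell $A_j=\{\xi:\,||\xi|-r_j|\le1\}$;*

(iii) *condition* (3·2) *holds whenever $\tau$ and $\tau'$ differ in one coordinate.*

Without isotropy a single plane wave suffices.

**LEMMA 3.** *Let $\gamma>0$, $\omega=C_2\log V$, $\varepsilon=c_2\omega^{-\gamma}$ and $u_\pm(x)=\pm\varepsilon\cos(\omega x_1)$. For suitable constants $C_2$ and $c_2$, the kernels $k_{u_\pm}$ lie in $\mathcal S$, are at $L^2$ distance at least $c\varepsilon$, and satisfy* (3·2).

## 4. THE ESTIMATION ALGORITHM

### 4·1. *Blocks and medians*

Fix a small $t\in(0,1/(4d))$ and put $T=V^t$. Place in $W$ a total of $n\asymp V/T^d$ cubical blocks of side $3T$, at mutual distances at least $T$. Let $B$ be a block centred at the origin.

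We may treat the patterns in the blocks as independent copies of $N|_B$. Indeed, clusters that meet exactly one block generate independent patterns. To each block add an independent copy of the process of clusters that meet it and some other block. This gives exactly independent copies of $N|_B$. The result differs from the data with probability at most

$$CV\int_{|x|\ge T}k*k\le CVe^{-T/4}.\tag{4·1}$$

Means are estimated by the median of $K$ group averages. For $n\ge K$ independent, identically distributed variables with variance $v^2$, the error is at most $Cv(K/n)^{1/2}$ with probability at least $1-e^{-K/8}$ (Lugosi & Mendelson, 2019, Theorem 2). Complex variables are handled through their real and imaginary parts.

### 4·2. *Local signs*

The next lemma recovers $\hat k$, up to one sign, on any frequency set of diameter of order $\log V$. Its proof tilts the pattern by a product over the points, which changes the inverse scale of the gamma field as in the conjugacy theorem of Wolpert & Ickstadt (1998).

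**LEMMA 4.** *Let $0<\zeta<1/4$. There are $t>0$ and $\ell=c\log V$ such that, from half of the blocks, one can construct a function $v_E:E\to[-1,1]$ for each set $E\subset\{|\xi|\le V\}$ of diameter at most $2\ell$, with the following property. For every $k\in\mathcal S$, with probability at least $1-V^{-3}$, simultaneously for all $E$,*

$$\min_{\tau=\pm1}\ \sup_{E}|\tau v_E-\hat k|\le V^{-1/4+\zeta}.$$

*If $0\in E$, the bound holds with $\tau=1$.*

### 4·3. *Triples*

Take three independent copies $N_0,N_1,N_2$ of $N|_B$, and mark the points of $N_l$ with $z=e^{2\pi il/3}$. This is the device of Good (1975) for cumulants. For real $F\in L^2(B^3)$ put

$$U(F)=\mathrm{Re}\sum z_1z_2z_3\,F(x_1,x_2,x_3),$$

where the sum is over ordered triples of distinct points of the superposition. Write $\rho_j(x_1,\dots,x_j)=\int\prod_{i\le j}k(x_i-s)\,ds$.

**LEMMA 5.** *For $k\in\mathcal S$ we have $EU(F)=6\alpha b^3\int F\rho_3$ and $\operatorname{var}U(F)\le C\|F\|_2^2$.*

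Now let $k$ be isotropic, and write $\hat k(r)$ for the radial profile of its transform. For a band $I=[a,5a/4)$ and a unit vector $w\in L^2(I,dr)$, extended by zero, define $g_w$ on $\mathbb R^{2d}$ by

$$\hat g_w(\xi_1,\xi_2)=\frac{w(r_1)w(r_2)w(r_3)}{J(r_1,r_2,r_3)},\qquad (r_1,r_2,r_3)=(|\xi_1|,|\xi_2|,|\xi_1+\xi_2|).$$

Let $F_w(x)=T^{-d}g_w(x_2-x_1,x_3-x_1)$ when $x_1$ lies in the central cube of side $T$ and $|x_2-x_1|,|x_3-x_1|\le T$. Let $F_w$ be zero otherwise.

### 4·4. *The scheme for isotropic kernels*

SIGN SEARCH ALGORITHM

*Step* 1. Put $\omega=(V\log V)^{1/(6\gamma+d+1)}$. Estimate $\hat k$ on the ball $|\xi|\le\ell$ by Lemma 4.

*Step* 2. Form the bands $I=[a,5a/4)$ with $a=\ell(5/4)^i<\omega$, $i\ge0$. Cut each into at most $\omega/\ell$ intervals of length at most $\ell$, and apply Lemma 4 to each interval along the first axis. Attaching an arbitrary sign to each interval gives at most $2^{\omega/\ell}$ candidate profiles $v$ on $I$, all with the same norm.

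*Step* 3. For each candidate estimate $EU(F_{v/\|v\|})$ from the unused blocks, taken in threes, with $K=\lceil16\omega/\ell\rceil$ groups. Keep the candidate with the largest estimate. If $\|v\|=0$, keep zero.

*Step* 4. Extend the retained profiles radially, set the transform to zero beyond the last band, invert it and take the real part.

For Theorem 2 only the estimate on the ball in Step 1 is used.

## 5. EXAMPLES

### 5·1. *The plane*

For $d=2$ and $\gamma=2$ the isotropic rate is $(V\log V)^{-2/15}$. Halving the worst-case error thus takes asymptotically $2^{15/2}\approx181$ times the area. However smooth the class, the exponent stays below $1/6$. If isotropy is dropped, halving the error requires $\log V$ itself to be multiplied by a constant.

Log-concavity does not help when the class is smooth enough. In Lemma 2 the Hessian of $\log(1+u_\tau)$ is $O(\omega^{2+d/2-\gamma})$, and in Lemma 3 it is $O(\omega^{2-\gamma})$. The lower bounds therefore persist for log-concave kernels when $\gamma>2+d/2$ and $\gamma>2$, respectively.

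### 5·2. *Second-order methods*

The pair correlation function is $1+k*k/\alpha$. Use one shell of radius $\omega$ in (3·3), with $\varepsilon=c\,\omega^{(d-1)/2-\gamma}$. By the estimates in the proof of Lemma 2, the two signs give kernels in $\mathcal I$ at distance of order $\omega^{-\gamma}$. Their squared transforms differ by $4\varepsilon\hat\phi\,(\hat\phi*\sigma)$, apart from normalisation, where $\sigma$ is uniform on the sphere. Their pair correlations therefore differ uniformly by $O(e^{-\omega^2/4})$.

Thus knowing the pair correlation to within any fixed power of $1/V$ leaves a worst-case error of at least $c(\log V)^{-\gamma/2}$. The full pattern gives the polynomial rate of Theorem 1.

## 6. DISCUSSION

The rate in Theorem 1 has a simple reading. A component of norm $\delta$ at frequency $\omega$ supplies information of order $V\delta^6\omega^{-d}$ through triples. This must pay for $\omega/\log V$ separate signs, and smoothness permits $\delta\asymp\omega^{-\gamma}$.

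The signs are the obstacle. If one assumes $\hat k\ge0$, as holds for scale mixtures of Gaussian kernels, then $|v_E|$ in Lemma 4 already gives error $O(V^{-\gamma/(4\gamma+2d)+\zeta})$ without isotropy. For $\gamma>d/2$ and small $\zeta$ this is faster than both minimax rates.

Three questions remain open. The isotropic case with $\gamma\le d/2$ is not covered. We have not shown that any posterior distribution attains the rates. Finally, Step 3 is an exhaustive search resembling tensor principal component analysis (Richard & Montanari, 2014), and we do not know whether the rate of Theorem 1 can be reached in polynomial time.

## APPENDIX

### *Proofs*

*Proof of Lemma* 1. Describe a cluster of size $m$ by its centroid and its residuals $y$. For a normal sample the mean is independent of the residuals. Hence under $k_u$ the residuals have density $c_u^{-m}R^u_m$ with respect to their Gaussian law $P_m$.

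The centres have constant intensity. The clusters of size $m$ therefore form a Poisson process with intensity $q_m\,d\bar x\,c_u^{-m}R_m^u(y)P_m(dy)$. For fixed $y$, the centroids for which the cluster meets $W$ occupy volume at most $mV$.

Poisson processes with intensities $\mu$ and $\mu'$ have affinity $\exp\{-\frac12\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\}$. Apply this to the clusters that meet $W$, and use $mq_m=\alpha p^m$. Passing to the observed data can only increase the affinity. □

*Proof of Lemma* 2. Write $\mu=\varepsilon\sum_j\sigma_j$, which has mass $\varepsilon M$, and note that $\varepsilon^2M\omega^{1-d}=\delta^2$. A unit ball meets at most one of the spheres and has $\mu$-mass at most $C\varepsilon\omega^{1-d}$. Consequently

$$\sup_\xi\int e^{-|\xi-\eta|^2/8}\mu(d\eta)\le C\varepsilon\omega^{1-d}.\tag{A·1}$$

Taking $c_1\le1$, we also have

$$\|u_\tau\|_\infty\le\varepsilon M\le\omega^{d/2-\gamma},\qquad c_{u_\tau}=1+O(e^{-\omega^2/2}).\tag{A·2}$$

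(i) By (A·2), $k_\tau/\phi\to1$ uniformly, which gives the envelope condition. The transform of $\phi u_\tau$ is bounded in modulus by $\hat\phi*\mu$, where $\hat\phi(\xi)=e^{-|\xi|^2/2}$. By (A·1),

$$\int(1+|\xi|^2)^\gamma(\hat\phi*\mu)^2d\xi\le C\varepsilon\omega^{1-d}\cdot\varepsilon M\omega^{2\gamma}=Cc_1^2.$$

So the Sobolev condition holds for small $c_1$.

(ii) On $A_j$ we have $\hat\phi*\sigma_j\ge c\,\omega^{1-d}$. The other spheres and $\hat\phi$ itself contribute at most $Ce^{-(\lambda-1)^2/2}$ to $\hat k_\tau$. This is smaller than every power of $1/V$.

(iii) Suppose the two sign vectors differ in coordinate $j$. Write $u=u_0+h$ and $u'=u_0-h$, where $h$ is the $j$th term of (3·3). Fix $m\le m_0$. Expanding (3·1) gives $R^u_m-R^{u'}_m=\sum_S\Delta_S$, summed over nonempty $S\subset\{1,\dots,m\}$, where

$$\Delta_S=E_Z\Big\{\prod_{i\in S}u(y_i+Z)-\prod_{i\in S}u'(y_i+Z)\Big\}.$$

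We bound these terms in $L^2(P_m)$ according to the size of $S$.

*One or two points.* Averaging over $Z$ multiplies a wave of total frequency $A$ by $e^{-|A|^2/2m}$. If $|S|=1$, every wave has $|A|\ge\omega$. If $|S|=2$, the difference inside the expectation is $2(u_0\otimes h+h\otimes u_0)$. Its two frequencies lie on different spheres, so $|A|\ge\lambda$. In both cases

$$|\Delta_S|\le4e^{-\lambda^2/2m_0}\le V^{-1}$$

if $C_1$ is large.

*Three points.* By telescoping, $\Delta_S$ is a sum of three terms of the form $2\Phi(y)$, with $\Phi(y)=E_Z\prod_{i\le3}w_i(y_i+Z)$. One $w_i$ equals $h$ and each of the others is $u$ or $u'$. Write $w_i(x)=\int e^{i\eta\cdot x}\mu_i(d\eta)$, so that one $|\mu_i|$ is $\varepsilon\sigma_j$ and the other two are $\mu$.

For frequency triples $\eta$ and $\eta'$ put

$$A=\sum\eta_i,\qquad A'=\sum\eta_i',\qquad D^2=\sum|\eta_i-\eta_i'|^2.$$

The variable $\sum(\eta_i-\eta_i')\cdot y_i$ is normal with variance $Q=D^2-|A-A'|^2/m\ge0$. Therefore

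$$E_y\Phi^2\le\iint\exp\Big(-\frac{|A|^2+|A'|^2}{2m}-\frac Q2\Big)\prod_{i\le3}|\mu_i|(d\eta_i)\,|\mu_i|(d\eta_i').$$

Since $|A|^2+|A'|^2\ge|A-A'|^2/2$, the exponent is at most $-|A|^2/(4m)-D^2/8$. By (A·1), integration over $\eta'$ contributes at most $C(\varepsilon\omega^{1-d})^3$.

It remains to integrate $e^{-|A|^2/4m}$ over $\eta$. Let $\eta_1,\eta_2,\eta_3$ be independent and uniform on any three of the spheres. By (2·2), $\eta_1+\eta_2$ has density at most $C\omega^{2d-3}/\omega^{3(d-1)}=C\omega^{-d}$ at radii in $[\omega/2,7\omega/4]$. Its radius lies in that range whenever $|A|\le\omega/2$. Hence

$$Ee^{-|A|^2/4m}\le Cm^{d/2}\omega^{-d}+e^{-\omega^2/16m}\le Cm^{d/2}\omega^{-d}.$$

There are $M^2$ choices of spheres, each with weight $\varepsilon^3$. Thus

$$E_y\Phi^2\le Cm^{d/2}\varepsilon^6\omega^{3(1-d)}M^2\omega^{-d}=Cm^{d/2}\,\delta^6\omega^{-d}/M.$$

*Four or more points.* By (A·1),

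$$\int u^2\phi,\ \int u'^2\phi\le C\delta^2,\qquad \int h^2\phi\le C\delta^2/M.$$

The vectors $y_i+Z$ are independent and standard normal. Telescoping and Jensen's inequality give $\|\Delta_S\|\le|S|(C\delta)^{|S|}M^{-1/2}$. Since $m_0\delta\to0$, the sum over $|S|\ge4$ has norm at most $Cm^4\delta^4M^{-1/2}$. Moreover $\delta^8\le\delta^6\omega^{-d}$, because $\gamma>d/2$.

Combining the three cases,

$$E_y(R^u_m-R^{u'}_m)^2\le Cm^{8+d}\big(\delta^6\omega^{-d}/M+V^{-2}\big).$$

By (A·2), uniformly in $m\le m_0$, both $R^u_m$ and $R_m^{u'}$ lie in $[1/2,2]$, and the normalising factors are $1+O(V^{-1})$. So $H_m$ obeys the same bound. Finally,

$$\delta^6\omega^{-d}/M\le C\,\omega^{-6\gamma-d-1}\log V=C/V,$$

and $\sum p^mm^{8+d}<\infty$. This proves (3·2). □

*Proof of Lemma* 3. The transform of $\phi u_\pm$ is $\pm\frac12\varepsilon\{\hat\phi(\xi-\omega e_1)+\hat\phi(\xi+\omega e_1)\}$, and $c_{u_\pm}=1\pm\varepsilon e^{-\omega^2/2}$. Membership of $\mathcal S$ for small $c_2$, and the separation, follow at once.

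Only products of an odd number of cosines survive in $R^{u_+}_m-R^{u_-}_m$. Their total frequencies are odd multiples of $\omega$, so

$$|R^{u_+}_m-R^{u_-}_m|\le2^{m+1}e^{-\omega^2/2m}.$$

Normalisation adds at most $Cm2^me^{-\omega^2/2}$. For large $C_2$ both quantities are at most $V^{-1}$ for all $m\le m_0$. Now use $(\sqrt x-\sqrt y)^2\le|x-y|$. □

*Proof of Lemma* 4. The envelope condition gives $\varrho>0$ such that $\hat k\ge1/2$ on $|\xi|\le\varrho$ for all $k\in\mathcal S$. Choose a Schwartz function $f\ge0$ whose transform is nonnegative, supported in that ball and positive in its interior. For example, square the inverse transform of a smooth radial bump of radius $\varrho/2$. Scale $f$ so that $b\{(1+\|f\|_\infty)^4-1\}\le1/2$. Put

$$\Psi=(1-b\,k*f)^{-2}-1=\sum_{m\ge1}(m+1)b^m(k*f)^m.$$

*The transform of $\Psi$ is positive.* Every term of $\hat\Psi$ is a positive multiple of a convolution power of $\hat k\hat f\ge0$. Also $\hat k\hat f\ge c$ on the ball of radius $\varrho/2$.

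For $r\ge\varrho/2$ and $|\eta|\le r+\varrho/4$, the ball of radius $r$ about $0$ and the ball of radius $\varrho/2$ about $\eta$ share a ball of radius $\varrho/8$. By induction, $(\hat k\hat f)^{*m}\ge c^m$ on $|\eta|\le m\varrho/4$. Choosing $m$ of order $1+|\eta|$ gives

$$\hat\Psi(\eta)\ge e^{-C(1+|\eta|)}.\tag{A·3}$$

Define

$$H(\xi,\xi')=\alpha b^2\,\hat k(\xi)\hat k(\xi')\hat\Psi(\xi-\xi').$$

This function is Lipschitz, uniformly over $\mathcal S$.

*Estimation of $H$.* Let $g_1=e^{i\xi\cdot x}1_B$ and $g_2=e^{-i\xi'\cdot x}1_B$. By (2·1), the mixed derivative of $\log G(f1_B+t_1g_1+t_2g_2)$ at $t_1=t_2=0$ equals

$$\alpha b^2\int(k*g_1)(k*g_2)\{1-b\,k*(f1_B)\}^{-2}ds.\tag{A·4}$$

Subtract the same quantity with $f=0$. Since $0\le\Psi\le Ck*f$, the result differs from $H(\xi,\xi')$ by at most $C\int_{B^c}(f+k*k*f)$. This is smaller than every power of $1/T$, and hence of $1/V$.

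Let $Y_0,Y_1,Y_2,Y_{12}$ be the value and the partial derivatives, at $t_1=t_2=0$, of $\prod_{x\in N\cap B}(1+f+t_1g_1+t_2g_2)(x)$. Then (A·4) equals

$$EY_{12}/EY_0-EY_1\,EY_2/(EY_0)^2.$$

Here $EY_0\ge1$, and each $Y$ is bounded in modulus by $\{1+N(B)\}^2Y_0$. By (2·1), $EY_0^4\le C$. Also $EN(B)^8\le CT^{8d}$. So each $Y$ has second moment at most $CT^{4d}$.

Estimate these means, for $f$ and for $0$, by medians with $C\log V$ groups, at all pairs of points of a grid of mesh $1/V$ in $\{|\xi|\le V\}$. Substitute the estimates, take real parts, and extend off the grid by rounding. A union bound shows that, with probability at least $1-V^{-3}$, the resulting $\tilde H$ satisfies

$$\sup|\tilde H-H|\le e\equiv CT^{C}(\log V/V)^{1/2},$$

where the power of $T$ depends only on $d$.

*Construction of $v_E$.* Let $\xi_E$ maximise $\tilde H(\xi,\xi)$ over $E$, except that $\xi_E=0$ if $0\in E$. Define $v_E$ by

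$$|v_E(\xi)|=\min\big[1,\{\tilde H(\xi,\xi)_+/\tilde H(0,0)\}^{1/2}\big],\qquad \operatorname{sign}v_E(\xi)=\operatorname{sign}\tilde H(\xi,\xi_E).$$

Put $v_E=0$ if $\tilde H(0,0)\le0$. On the event above, $\big||v_E|-|\hat k|\big|\le Ce^{1/2}$ and $\hat k(\xi_E)^2\ge\hat k(\xi)^2-Ce$ for $\xi\in E$.

Take $\tau=\operatorname{sign}\hat k(\xi_E)$. If $\tau v_E(\xi)$ has the wrong sign, then $|H(\xi,\xi_E)|\le e$. By (A·3) this gives $|\hat k(\xi)\hat k(\xi_E)|\le Ce\exp(C\ell)$, and hence $\hat k(\xi)^2\le Ce\exp(C\ell)$. In every case

$$|\tau v_E-\hat k|\le C\{e\exp(C\ell)\}^{1/2}.$$

This is at most $V^{-1/4+\zeta}$ when $t$ and $\ell/\log V$ are small enough. □

*Proof of Lemma* 5. The superposition is a Poisson process of clusters with intensities $3q_m$, each cluster carrying an independent uniform cube root of unity $z$. Split the triple sum according to the partition $\pi$ of $\{1,2,3\}$ that records which points share a cluster. Each part is a sum, over $|\pi|$ distinct clusters, of a function $F_\pi$ of those clusters.

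By the Cauchy–Schwarz inequality, the squared norm of $F_\pi$ with respect to the cluster intensities is at most

$$\prod_{P\in\pi}\Big(3\sum_mq_mm^{2|P|}\Big)\int F^2\prod_{P\in\pi}\rho_{|P|}(x_P)\,dx\le C\|F\|_2^2,$$

because $\rho_j\le L^{j-1}$.

If $|\pi|\ge2$, each cluster contributes a factor $z$ or $z^2$, so $F_\pi$ integrates to zero in each argument. The sum is then a multiple Wiener–Itô integral, with mean zero and second moment at most $|\pi|!\,\|F_\pi\|^2$ (Last & Penrose, 2017, Ch. 12).

If $|\pi|=1$, then $z^3=1$. By Campbell's formulae the sum has variance $\|F_\pi\|^2$ and mean

$$3\sum_mm(m-1)(m-2)q_m\int F\rho_3=6\alpha b^3\int F\rho_3.\qquad\square$$

*Proof of Theorem* 1. *Lower bound.* Given an estimator, guess $\tau_j$ by the sign of the integral over $A_j$ of the real part of its transform. The shell has volume of order $\omega^{d-1}$. By Lemma 2(ii) and the Cauchy–Schwarz inequality, a wrong guess costs at least $c\,\varepsilon^2\omega^{1-d}=c\,\delta^2/M$ in squared error on that shell.

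Give $\tau$ the uniform distribution. By Lemmas 1 and 2(iii), laws that differ only in $\tau_j$ have affinity bounded below, so each guess is wrong with probability at least $c$. The shells are disjoint, and summing over them gives average squared error at least $c\,\delta^2$. This is Assouad's argument (Tsybakov, 2009, Ch. 2).

*Upper bound.* Condition on the first half of the blocks, and assume that the conclusion of Lemma 4 holds. Fix a band $I=[a,5a/4)$. Norms and inner products of profiles are taken in $L^2(I,dr)$.

The function $\rho_3(0,x,x')$ has transform $\hat k(\xi_1)\hat k(\xi_2)\hat k(\xi_1+\xi_2)$ and is bounded by $Ce^{-(|x|+|x'|)/4}$. By (2·2), $\|g_w\|_2^2\le Ca^{3-2d}$. Parseval's identity and Lemma 5 give

$$EU(F_w)=6\alpha b^3(2\pi)^{-2d}\langle w,\hat k\rangle^3+O(\|g_w\|_2e^{-T/8}),\qquad \operatorname{var}U(F_w)\le Ca^{3-2d}T^{-d}.$$

The number of groups $K$ is $o(n)$. A union bound over all bands and candidates has failure probability at most $C2^{\omega/\ell}e^{-2\omega/\ell}\log V\le V^{-3}$. Outside this event Step 3 estimates every $\langle v/\|v\|,\hat k\rangle^3$, up to a common positive factor, with error at most

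$$e_2=C(a^{3-2d}K/V)^{1/2}.$$

Let $s$ be the common norm of the candidates. By Lemma 4 some candidate $v_*$ satisfies $\|v_*-\hat k\|\le e_1$, where $e_1^2=aV^{-1/2+2\zeta}$. Let $\tilde v$ be the candidate chosen. We claim that

$$\|\tilde v-\hat k\|^2\le C(e_1^2+e_2^{2/3}).\tag{A·5}$$

If $s\le2e_1+e_2^{1/3}$, this follows from $\|\tilde v-\hat k\|\le2s+e_1$.

Otherwise put $x_*=\langle v_*,\hat k\rangle/s$ and $\tilde x=\langle\tilde v,\hat k\rangle/s$. Then $x_*\ge s/2$ and $x_*^3-\tilde x^3\le2e_2$. Since $x_*^2+x_*\tilde x+\tilde x^2\ge3x_*^2/4$, we obtain $x_*-\tilde x\le11e_2/s^2$. Therefore

$$\|\tilde v-\hat k\|^2=\|v_*-\hat k\|^2+2s(x_*-\tilde x)\le e_1^2+22e_2^{2/3},$$

which proves (A·5).

To pass to $L^2(\mathbb R^d)$, multiply (A·5) by $Ca^{d-1}$, and note that $a^{d-1}e_2^{2/3}=C(a^dK/V)^{1/3}$. The sum over bands is geometric. Adding the central ball and the frequencies beyond the last band gives

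$$\|\tilde k-k\|_2^2\le C\Big\{\omega^dV^{-1/2+2\zeta}+\Big(\frac{\omega^{d+1}}{V\log V}\Big)^{1/3}+\omega^{-2\gamma}\Big\}.$$

The middle term equals $\omega^{-2\gamma}$ by the choice of $\omega$. The first is $o(\omega^{-2\gamma})$ for small $\zeta$, because $(2\gamma+d)/(6\gamma+d+1)<1/2$.

The exceptional events, including that of (4·1), have total probability $O(V^{-3})$, while $\|\tilde k-k\|_2^2\le C\omega^d\le CV$ always. Their contribution to the risk is negligible. □

*Proof of Theorem* 2. By Lemmas 1 and 3, two kernels at distance at least $c(\log V)^{-\gamma}$ cannot be distinguished with error probability tending to zero. This gives the lower bound.

For the upper bound apply Lemma 4 with $\zeta=1/8$ and $E=\{|\xi|\le\ell\}$. Set the transform to zero outside $E$, invert it and take the real part. The mean squared error is at most $C(\ell^dV^{-1/4}+\ell^{-2\gamma})\le C(\log V)^{-2\gamma}$. □
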